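# Control randomisation for zero-sum McKean–Vlasov games with common noise and for Isaacs equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control randomisation represents Bellman equations, which are convex in the Hessian, by backward stochastic differential equations (BSDEs) under a single probability measure. We extend it to zero-sum games in which both players control the drift and the possibly degenerate idiosyncratic and common volatilities of a path-dependent McKean–Vlasov equation. The data are bounded and Lipschitz, the action sets are compact, and strategies have a delay. The $L^0$-valued marks that work for one controller can give the wrong value in a game, so we replace them by feedback kernels. The lower and upper values are then the sup-inf and the inf-sup over two Poisson intensities. They are also the two iterated limits of one doubly penalised Lipschitz BSDE. For controls adapted to the common noise we determine all joint limits. These are indexed by the limiting ratio of the penalties, fill the interval between the two values, and coincide under an Isaacs condition. For Markov diffusions this gives a Feynman–Kac formula for degenerate Isaacs equations.

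**Keywords:** zero-sum games; McKean–Vlasov dynamics with common noise; control randomisation; Isaacs equations; backward stochastic differential equations.

## 1 Introduction

This paper concerns games whose state follows the conditional McKean–Vlasov equation
$$
dX_t=b(t,[X]_t,\mu_t,\alpha_t)\,dt+\sigma(t,[X]_t,\mu_t,\alpha_t)\,dW_t+\sigma^0(t,[X]_t,\mu_t,\alpha_t)\,dB_t,\qquad X_0=\xi. \tag{1.1}
$$
Here $W$ is the idiosyncratic noise, $B$ is the common noise, $[X]_t$ is the path stopped at $t$, and $\mu_t$ is its conditional law given the common noise. The control $\alpha=(\alpha^1,\alpha^2)$ has one component for each player. Player 1 maximises, and player 2 minimises,
$$
J(\alpha^1,\alpha^2)=\mathbb E\Big[\int_0^Tf(t,[X]_t,\mu_t,\alpha_t)\,dt+g(\mu_T)\Big].
$$

With one player, the randomisation method replaces the control by an exogenous jump process and optimises its intensity. It originates in Bouchard [3]. Kharroubi and Pham [18] used it to represent degenerate Bellman equations by BSDEs with constrained jumps, and Fuhrman and Pham [15] treated path-dependent problems. Mean-field control was considered by Bayraktar, Cosso and Pham [2]. Our starting point is the work of Denkert, Kharroubi and Pham [9], who allow controlled common noise. They regard a control as a process adapted to the common noise with values in a space $L^0$ of idiosyncratic random variables, and they draw the Poisson marks from that space.

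These results concern convex equations, as does the theory of second-order BSDEs [24]. For games, the BSDE method of Hamadène and Lepeltier [16] requires an uncontrolled volatility. Games with controlled volatility are usually studied through viscosity solutions: see Fleming and Souganidis [13], the papers [23, 26] for path dependence, and Cosso and Pham [7] for McKean–Vlasov games without common noise. In the extensions of randomisation to games that we know of, by Choukroun, Cosso and Pham [5] and by Perninge [21], the second player can only stop.

Two examples show what goes wrong with two controllers. The first concerns the marks of [9].

**Example 1.1.** Let $T=1$, $X_0=0$, $dX_t=(\alpha^1_t+\alpha^2_t)\,dt$ with actions in $[-1,1]$, and $J=-\mathbb E|X_1|$. Player 1 can cancel the opponent with an arbitrarily short delay, so the value is $0$.

Now randomise each control as in [9], starting from the action $0$, with $L^0$-valued marks arriving at rate $\nu^i_s(e)\lambda_s(de)$. Let $(r_k)$ be independent idiosyncratic symmetric signs, available at time $0$. Write $\langle\cdot,\cdot\rangle$ for the idiosyncratic $L^2$ product. If $\nu^1\le n$, then for every $\nu^2$ the contribution of player 1 to $\mathbb E[r_kX_1]$ is bounded in absolute value by
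$$
n\int_0^1\!\!\int|\langle r_k,e\rangle|\,\lambda_s(de)\,ds .
$$
This tends to $0$ as $k\to\infty$, by Bessel's inequality and dominated convergence. With a large intensity, player 2 quickly obtains a mark close to $r_k$ and keeps it. Since $|X_1|\ge r_kX_1$, the randomised reward satisfies $\sup_{\nu^1}\inf_{\nu^2}\le-1$.

The second example concerns the constrained BSDE.

**Example 1.2.** Let $dX_t=\alpha^1_t\alpha^2_t\,dB_t$ with actions in $\{0,1\}$, and let $J=\mathbb E[G(X_T)]$ with $G$ bounded and Lipschitz. Either player can freeze the state, so the value function is $G$ at all times. Start the randomised actions at $(1,1)$. Conditionally on the event that they never jump, which has positive probability, the state is $x+B$. But $G(x+B)$ is a semimartingale for every $x$ only if $G$ is locally a difference of convex functions [6]. In general, therefore, the value along the randomised state solves no BSDE with a finite variation term, whatever constraint is imposed.

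We deal with the first obstacle by letting a mark be a *feedback kernel*. When it arrives, each particle redraws its action given its path and the opponent's action. Because of the second, we work with a BSDE that carries one penalty for each player. Let $Y^{n_1,n_2}$ be its solution. For bounded Lipschitz data and compact action sets, with no ellipticity, we prove the following.

* The lower and upper values $V^-$ and $V^+$, defined by strategies with delay, equal the sup-inf and the inf-sup of the randomised reward (Theorem 4.2). Moreover (Theorem 5.2),
$$
V^-=\lim_{n_1\to\infty}\lim_{n_2\to\infty}Y^{n_1,n_2}_0,\qquad V^+=\lim_{n_2\to\infty}\lim_{n_1\to\infty}Y^{n_1,n_2}_0 .
$$
These results cover the open-loop controls of [9], and their proofs use no PDE.
* For controls adapted to the common noise, $Y_0^{n_1,n_2}$ converges whenever $n_1,n_2\to\infty$ and $n_1/(n_1+n_2)\to\theta$. The limit moves continuously from $V^-$ to $V^+$ as $\theta$ runs through $[0,1]$. Under an Isaacs condition it is constant, so the game has a value (Theorem 6.3). For Markov diffusions we identify the PDE for each $\theta$ (Theorem 6.2).
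* For open-loop controls, the game has a value if the players act additively and control the volatilities of different components of $W$ and $B$ (Proposition 6.4).

We do not settle existence of the value for open-loop controls acting jointly on the same volatility, and we give no rates of convergence.

Several ingredients come from elsewhere. We use the $L^0$ viewpoint of [9] to select actions. Feedback kernels are familiar from mean-field Markov decision processes [20]. Letting one player hold an action on a grid goes back to [13], and shifting a control in time is classical for deterministic games [14]. Double penalisation appears in switching problems with finitely many modes [10]. Section 6 uses perturbed test functions and ergodic problems as in [12, 1], and a reduction to Markovian games in the spirit of [26]. Other Hamiltonians between the lower and upper ones, namely their convex combinations, arise in [17] from random priority rules.

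Section 2 defines the game and Section 3 reduces it to a recursion on laws. Section 4 constructs the randomised game. Section 5 gives the BSDE representation and a randomised dynamic programming principle, and Section 6 studies joint limits. The longer proofs are in the appendices.

**Notation.** We write $\mathcal C=C([0,T];\mathbb R^d)$, with supremum norm $\|\cdot\|$, and $[x]_t=x_{\cdot\wedge t}$. Spaces $\mathcal P_2$ carry the Wasserstein distance $\mathcal W_2$. We set $r_\pm=\max(\pm r,0)$ and $M:N=\operatorname{tr}(MN^\top)$. Constants $C$ depend only on the data, unless a subscript says otherwise.

## 2 Setting

A *model* is the product of two filtered probability spaces $(\Omega^0,\mathbb F^0,\mathbb P^0)$ and $(\Omega',\mathbb F',\mathbb P')$, with product filtration $\mathbb F$. The first factor carries an $\mathbb F^0$-Brownian motion $B$. The second carries an $\mathbb F'$-Brownian motion $W$ and a variable $\xi\in L^2(\mathcal F'_0;\mathbb R^d)$ with a fixed law. We require $\mathcal F'_0$ to be atomless and $\mathcal F'_T$ to be countably generated.

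We write $\mathcal L'$ and $\mathbb E'$ for law and expectation with $\omega^0$ frozen, and set $\mu_t=\mathcal L'([X]_t)$. The action sets $A_1,A_2$ are compact metric spaces, and $A=A_1\times A_2$.

**Assumption A.** The functions $b,\sigma,\sigma^0,f$ on $[0,T]\times\mathcal C\times\mathcal P_2(\mathcal C)\times A$ and $g$ on $\mathcal P_2(\mathcal C)$ are

(A1) bounded;

(A2) Lipschitz in $(x,m,a)$, uniformly in $t$;

(A3) continuous in $t$, uniformly in $(x,m,a)$.

We treat two regimes together. In the *open-loop* regime, controls are $\mathbb F$-progressive, as in [9]. In the *public* regime they are $\mathbb F^0$-progressive, as in [22]. Classical games are the public case with $\sigma=0$ and $\xi$ deterministic. Controls that agree $dt\otimes\mathbb P$-a.e. are identified.

Equation (1.1) has a unique strong solution, also when started at a later time from a square-integrable path; see [11, Theorem A.3]. We abbreviate
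$$
F_{s,t}=\int_s^t\mathbb E'\big[f(r,[X]_r,\mu_r,\alpha_r)\big]\,dr .
$$

**Lemma 2.1.** *The following hold uniformly over models and controls.*

*(i) Solutions started at time $s$ from paths $\zeta,\tilde\zeta$, with controls $\alpha,\tilde\alpha$, satisfy*
$$
\mathbb E\|X-\tilde X\|^2\le C\,\mathbb E\Big[\|\zeta-\tilde\zeta\|^2+\int_s^Td(\alpha_r,\tilde\alpha_r)^2dr\Big].
$$

*(ii) $\mathbb E\|[X]_t-[X]_s\|^4\le C|t-s|^2$ for $s,t$ after the starting time.*

*(iii) For each $\eta>0$ there is a compact $\mathcal K_\eta\subset\mathcal P_2(\mathcal C)$ such that, starting from $\xi$, we have $\mathbb P(\mu_t\in\mathcal K_\eta\text{ for all }t)\ge1-\eta$.*

*Proof.* Parts (i) and (ii) follow from the BDG and Gronwall inequalities. Since the coefficients are bounded, Kolmogorov's criterion bounds the fourth moment of the Hölder seminorm $|X|_{1/4}$. The laws $m$ with initial marginal $\mathcal L(\xi)$ and $\int|x|_{1/4}^4\,dm\le R$ form a $\mathcal W_2$-compact set that is stable under stopping. Markov's inequality gives (iii). ∎

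A *strategy with delay* for player 1 (compare [4, 14]) is a map $\beta$ from controls of player 2 to controls of player 1 for which there is a partition $0=t_0<\dots<t_K=T$ with the following property. For each $k<K$, the restriction of $\beta[\alpha^2]$ to $[0,t_{k+1})$ depends only on the restriction of $\alpha^2$ to $[0,t_k)$. Strategies of player 2 are defined symmetrically. The lower and upper values are
$$
V^-=\sup_\beta\inf_{\alpha^2}J(\beta[\alpha^2],\alpha^2),\qquad V^+=\inf_\beta\sup_{\alpha^1}J(\alpha^1,\beta[\alpha^1]).
$$
On a fixed partition this is a game of perfect information with finitely many moves. By backward induction, $V^-$ is therefore the supremum over partitions of
$$
\sup_{\alpha^1_{(0)}}\inf_{\alpha^2_{(0)}}\cdots\sup_{\alpha^1_{(K-1)}}\inf_{\alpha^2_{(K-1)}}J(\alpha^1,\alpha^2), \tag{2.1}
$$
where $\alpha^i_{(k)}$ is the restriction to $[t_k,t_{k+1})$. Statements about $V^+$ follow from those about $V^-$ by exchanging the players and changing the sign of $J$.

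## 3 Reformulating the game

### 3.1 Holding and changing an action

A *configuration* is a law $\gamma\in\mathcal P_2(\mathcal C\times A)$. In the public regime we require its $A$-marginal to be a Dirac mass. The configuration at time $t$ is $\gamma_t=\mathcal L'([X]_t,\alpha_t)$. Let $\mathrm{Lip}$ be the set of bounded Lipschitz functions of configurations. Functions of the path law are regarded as functions of the configuration.

Let $R_i(\gamma)$ be the set of configurations that have the same joint law as $\gamma$ for the path and the action of the opponent of player $i$. Define
$$
S_1\varphi(\gamma)=\sup_{R_1(\gamma)}\varphi,\qquad S_2\varphi(\gamma)=\inf_{R_2(\gamma)}\varphi .
$$

Next take an $\mathcal F'_s$-measurable pair $(\zeta,a)$ with law $\gamma$. Start (1.1) at time $s$ from $[\zeta]_s$, hold the action $a$, and put
$$
P_{s,t}\varphi(\gamma)=\mathbb E[F_{s,t}+\varphi(\gamma_t)].
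$$
Picard iteration shows that the resulting flow of configurations is a function of $\gamma$ and the increments of $B$ after $s$. Thus $P_{s,t}$ does not depend on the model or on the chosen pair.

**Lemma 3.1.** *The operators $S_i$ and $P_{s,t}$ preserve $\mathrm{Lip}$. For $\varphi\in\mathrm{Lip}$, in every model:*

*(i) If both players hold their actions on $[s,t]$, then $\mathbb E[F_{s,t}+\varphi(\gamma_t)\mid\mathcal F^0_s]=P_{s,t}\varphi(\gamma_s)$.*

*(ii) If player 1 changes action at time $s$, the new configuration satisfies $\varphi(\tilde\gamma_s)\le S_1\varphi(\gamma_s)$. The supremum of $\mathbb E[\varphi(\tilde\gamma_s)]$ over admissible new actions is $\mathbb E[S_1\varphi(\gamma_s)]$. The symmetric statement holds for player 2.*

*Proof.* The Lipschitz property follows from gluing couplings for $S_i$, and from Lemma 2.1(i) for $P_{s,t}$.

Regard $([X]_s,\alpha_s)$ as an $\mathcal F^0_s$-measurable variable with values in the separable space $L^2(\mathcal F'_s;\mathcal C\times A)$. If it takes finitely many values, (i) follows from independence of the Brownian increments. The general case follows by approximation and Lemma 2.1(i).

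The inequality in (ii) is immediate. For the equality, consider the open-loop regime. Freeze $\omega^0$, put $y=([X]_s,\alpha^2_s)$, and take $\gamma'\in R_1(\gamma_s)$. Partition $\mathcal C\times A_2$ into countably many Borel cells of diameter at most $\eta$. Since $\mathcal F'_s$ is atomless, on the preimage of each cell under $y$ we can choose an action with the conditional law that $\gamma'$ assigns to that cell. The resulting configuration is within $\eta$ of $\gamma'$.

Hence $S_1\varphi(\gamma_s)$ is the supremum over a fixed dense sequence of actions in $L^0(\mathcal F'_s;A_1)$. Choosing, for each $\omega^0$, the first $\varepsilon$-optimal term gives an admissible action. In the public regime, use a dense sequence of constants. ∎

### 3.2 A recursion for the lower value

Let $\psi\in\mathrm{Lip}$ depend only on the path law. With $s_j=s+j2^{-N}(t-s)$, set
$$
Q^N_{s,t}\psi=S_2P_{s_0,s_1}\cdots S_2P_{s_{2^N-1},s_{2^N}}\psi,\qquad Q_{s,t}\psi=\inf_NQ^N_{s,t}\psi .
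$$

**Lemma 3.2.** *(i) If player 1 holds an action on $[s,t]$, then for every control of player 2,*
$$
\mathbb E[F_{s,t}+\psi(\mu_t)\mid\mathcal F^0_s]\ge Q_{s,t}\psi(\gamma_s).
$$
*The infimum of the expectation over those controls is $\mathbb E[Q_{s,t}\psi(\gamma_s)]$.*

*(ii) The function $Q_{s,t}\psi$ is in $\mathrm{Lip}$ and depends only on the law of $([x]_s,a_1)$. Moreover $Q^N_{s,t}\psi\downarrow Q_{s,t}\psi$ uniformly on compact sets.*

*(iii) For $O=P$ or $O=Q$, any $\psi\in\mathrm{Lip}$ on which $O$ is defined, and $s\le s'<t$,*
$$
|O_{s',t}\psi(\gamma)-O_{s,t}\psi(\gamma)|\le C_\psi\Big(\sqrt{s'-s}+\Big(\int\|[x]_{s'}-[x]_s\|^2d\gamma\Big)^{1/2}\Big).
$$

*Proof.* Iterating Lemma 3.1 proves (i) with $Q^N$ in place of $Q$, for controls that are constant between the times $s_j$. In particular $Q^N_{s,t}\psi$ decreases in $N$. Dyadic step controls are dense among all controls [19, Lemma 3.2.6], so Lemma 2.1(i) gives (i).

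Now realise two configurations by coupled $\mathcal F'_0$-measurable variables and use the same controls for both. Lemma 2.1(i)–(ii) gives the Lipschitz property and (iii). The stated dependence follows from (i), and the uniform convergence from Dini's theorem. ∎

For a partition $\pi=\{t=t_0<\dots<t_K=T\}$ of $[t,T]$, define
$$
v_\pi=S_1Q_{t_0,t_1}\cdots S_1Q_{t_{K-1},t_K}\,g,\qquad v^-(t,\cdot)=\sup_\pi v_\pi ,
$$
and put $v^-(T,\cdot)=g$. These are functions of the law of $[x]_t$.

**Proposition 3.3.** *The functions $v_\pi$ are bounded and Lipschitz, uniformly in $\pi$. Under refinement they increase to $v^-(t,\cdot)$, uniformly on compact sets. In every model, $V^-=v^-(0,\mu_0)$.*

*Proof.* Lemmas 3.1(ii) and 3.2(i), applied from the last interval backwards, give
$$
\mathbb E[v_\pi(\mu_t)]=\sup_{\alpha^1_{(0)}}\inf_{\alpha^2_{(0)}}\cdots\sup_{\alpha^1_{(K-1)}}\inf_{\alpha^2_{(K-1)}}\mathbb E[F_{t,T}+g(\mu_T)], \tag{3.1}
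$$
where each $\alpha^1_{(k)}$ is constant in time. Lemma 2.1(i) yields the uniform bounds. Refining $\pi$ only gives player 1 more options, so $v_\pi$ increases, and Dini's theorem applies. Comparing (3.1) with (2.1) gives $V^-\ge v^-(0,\mu_0)$.

For the converse it suffices, by backward induction in (2.1), to show that for $s<t$ and any controls before $s$,
$$
\sup_{\alpha^1|_{[s,t)}}\inf_{\alpha^2|_{[s,t)}}\mathbb E[F_{s,t}+v^-(t,\mu_t)]\le\mathbb E[v^-(s,\mu_s)] .
$$
Fix $\alpha^1$. Approximate it by a step control on a partition $\pi'$ of $[s,t]$, and approximate $v^-(t,\cdot)$ on $\mathcal K_\eta$ by some $v_\pi$. By Lemma 2.1, both errors can be made small uniformly in $\alpha^2$. After these replacements, (3.1) bounds the infimum by $\mathbb E[v_{\pi'\cup\pi}(\mu_s)]$. ∎

## 4 Randomised game

Throughout this section, $j$ denotes the opponent of $i$.

**Assumption B.** For $i=1,2$:

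(B1) $\lambda_i$ is a probability measure with full support on a Polish space $M_i$.

(B2) $\kappa_i:M_i\times\mathcal C\times A_j\to\mathcal P(A_i)$ is continuous.

(B3) For $e\in M_i$, let $\gamma^e$ be obtained from $\gamma$ by redrawing $a_i$ from $\kappa_i(e,x,a_j)$. Then $\{\gamma^e:e\in M_i\}$ is a dense subset of $R_i(\gamma)$ for every configuration $\gamma$.

The map $(\gamma,e)\mapsto\gamma^e$ is weakly continuous and preserves the path marginal, so it is $\mathcal W_2$-continuous. In the public regime we always take the classical marks $M_i=A_i$ and $\kappa_i(e,\cdot)=\delta_e$.

**Lemma 4.1.** *In the open-loop regime, Assumption B can be satisfied with countable sets $M_i$ that do not depend on the coefficients.*

*Proof.* Let $(y_k)_{k\ge1}$ be dense in $\mathcal C\times A_j$. For integers $r,K\ge1$, put
$$
\psi_0=1/K,\qquad\psi_k=(1-r\,d(\cdot,y_k))_+\quad(1\le k\le K),\qquad\chi_k=\psi_k\Big/\sum_{l=0}^K\psi_l .
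$$
A mark consists of $r$, $K$ and measures $p_0,\dots,p_K$ from a countable dense subset of $\mathcal P(A_i)$. Its kernel is $\sum_k\chi_k(y)p_k$.

Let $(y,a_i)$ have law $\gamma'\in R_i(\gamma)$, and draw an index $k$ with probabilities $\chi_k(y)$. Given $k$, let $\tilde y$ be a conditionally independent copy of $y$. The law of $(\tilde y,a_i)$ is produced by the kernel with $p_k=\mathcal L(a_i\mid k)$. We have $d(y,\tilde y)\le2/r$ unless $k=0$, and $\mathbb P(k=0)\to0$ as $K\to\infty$. Approximating the $p_k$ proves weak density. The path marginal is fixed, so density holds for $\mathcal W_2$. ∎

Take a model in which $\mathbb F^0$ is the augmented filtration of $B$ and two independent Poisson measures $N^i$ on $(0,T]\times M_i$, with intensities $dt\,\lambda_i(de)$. Let $\mathcal F'_0$ carry independent uniform variables $\vartheta_0,\vartheta_1,\dots$, independent of $\xi$.

We construct an uncontrolled process $(X,I)$, starting from $(\xi,a_0)$ for a fixed $a_0\in A$. Between jumps, $I=(I^1,I^2)$ is constant and $X$ solves (1.1) with control $I$. Suppose the $k$th jump occurs at time $t$ and is a mark $e$ of $N^i$. Then $I^i_t$ is drawn from $\kappa_i(e,[X]_t,I^j_{t-})$ using $\vartheta_k$. The configuration $\gamma_t=\mathcal L'([X]_t,I_t)$ thus jumps from $\gamma_{t-}$ to $\gamma^e_{t-}$.

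Let $\mathcal V_i$ be the set of bounded, nonnegative, $\mathbb F^0$-predictable fields $\nu^i_t(e)$. For $\nu=(\nu^1,\nu^2)$ define $\mathbb P^\nu\ll\mathbb P$ by the density process
$$
L^\nu_t=\prod_{i=1}^2\Big[\exp\Big(\int_0^t\!\!\int(1-\nu^i_s(e))\,\lambda_i(de)\,ds\Big)\prod_{(s,e)\in N^i,\ s\le t}\nu^i_s(e)\Big]. \tag{4.1}
$$
This is a square-integrable martingale. Under $\mathbb P^\nu$, the compensator of $N^i$ is $\nu^i_t(e)\lambda_i(de)\,dt$ and $B$ remains a Brownian motion. Since $L^\nu$ depends only on $\omega^0$, we again have a model, with the same conditional laws, in which $X$ solves (1.1) with control $I$. So Sections 2 and 3 apply under every $\mathbb P^\nu$. The randomised reward is
$$
J^{\mathcal R}(\nu^1,\nu^2)=\mathbb E^\nu[F_{0,T}+g(\mu_T)] .
$$

Our first main result, proved in Appendix A, identifies the two games.

**Theorem 4.2.** *Let Assumptions A and B hold, in either regime, and let $\varepsilon>0$.*

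*(i) There is $\nu^1\in\mathcal V_1$ such that $J^{\mathcal R}(\nu^1,\nu^2)\ge V^--\varepsilon$ for all $\nu^2\in\mathcal V_2$.*

*(ii) For every $n$ there is $\nu^2\in\mathcal V_2$ such that $J^{\mathcal R}(\nu^1,\nu^2)\le V^-+\varepsilon$ for all $\nu^1\le n$.*

*Consequently, for every choice of marks and initial action,*
$$
V^-=\sup_{\nu^1\in\mathcal V_1}\inf_{\nu^2\in\mathcal V_2}J^{\mathcal R}(\nu^1,\nu^2),\qquad V^+=\inf_{\nu^2\in\mathcal V_2}\sup_{\nu^1\in\mathcal V_1}J^{\mathcal R}(\nu^1,\nu^2).
$$

**Remark 4.3.** Replacing both $\nu^i$ by $\nu^i\vee\delta$ gives a density at least $e^{-2\delta T}L_T^\nu$. One may therefore use only measures equivalent to $\mathbb P$, as in [9]. If $A_2$ is a single point, the theorem is a randomisation result for path-dependent mean-field control.

## 5 Randomised dynamic programming

### 5.1 BSDE representation

For $\mathbf n=(n_1,n_2)\in(0,\infty)^2$, consider
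$$
\begin{aligned}
Y_t=g(\mu_T)+F_{t,T}&+n_1\int_t^T\!\!\int(U^1_s(e))_+\,\lambda_1(de)\,ds-n_2\int_t^T\!\!\int(U^2_s(e))_-\,\lambda_2(de)\,ds\\
&-\int_t^TZ_s\,dB_s-\sum_{i=1}^2\int_{(t,T]}\!\int U^i_s(e)\,N^i(ds,de).
\end{aligned} \tag{5.1}
$$
After compensating the $N^i$, this is a BSDE with bounded data and a driver that is Lipschitz in $U^i\in L^2(\lambda_i)$. It has a unique square-integrable solution $(Y^{\mathbf n},Z,U^1,U^2)$ in the filtration $\mathbb F^0$ [25, Lemma 2.4].

**Lemma 5.1.** *For each $s\le T$, the intensities $n_1\mathbf 1_{\{U^1>0\}}$ and $n_2\mathbf 1_{\{U^2<0\}}$ form a saddle point of $\mathbb E^\nu[F_{0,s}+Y^{\mathbf n}_s]$ over $\nu^1\le n_1$ and $\nu^2\le n_2$, with value $Y_0^{\mathbf n}$. In particular,*
$$
Y^{\mathbf n}_0=\sup_{\nu^1\le n_1}\inf_{\nu^2\le n_2}J^{\mathcal R}=\inf_{\nu^2\le n_2}\sup_{\nu^1\le n_1}J^{\mathcal R}.
$$

*Proof.* Since $L^\nu_T\in L^2$, the Cauchy–Schwarz and BDG inequalities allow us to take $\mathbb P^\nu$-expectations in (5.1). This gives
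$$
Y_0^{\mathbf n}-\mathbb E^\nu[F_{0,s}+Y^{\mathbf n}_s]=\mathbb E^\nu\!\int_0^s\Big[\int\big(n_1U^1_+-\nu^1U^1\big)d\lambda_1-\int\big(n_2U^2_-+\nu^2U^2\big)d\lambda_2\Big]dr .
$$
Both integrands are nonnegative, and each vanishes for the stated intensity of the corresponding player. ∎

The same proof works for any bounded terminal variable and running reward, and for any initial time.

**Theorem 5.2.** *Let Assumptions A and B hold, in either regime. Then $Y_0^{\mathbf n}$ is nondecreasing in $n_1$ and nonincreasing in $n_2$, and*
$$
V^-=\lim_{n_1\to\infty}\lim_{n_2\to\infty}Y^{\mathbf n}_0,\qquad V^+=\lim_{n_2\to\infty}\lim_{n_1\to\infty}Y^{\mathbf n}_0 .
$$
*The game has a value if and only if $Y^{\mathbf n}_0$ converges as $\min(n_1,n_2)\to\infty$.*

*Proof.* Monotonicity follows from Lemma 5.1. Theorem 4.2(i) gives $\inf_{n_2}Y^{\mathbf n}_0\ge V^--\varepsilon$ for large $n_1$. Theorem 4.2(ii) gives $\inf_{n_2}Y^{\mathbf n}_0\le V^-$ for every $n_1$. This proves the first formula, and the second is symmetric.

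If the joint limit exists, both iterated limits equal it. Conversely, for $n_1,n_2\ge N$ we have $\inf_kY_0^{N,k}\le Y_0^{\mathbf n}\le\sup_kY_0^{k,N}$. These bounds tend to $V^-$ and $V^+$. ∎

### 5.2 Randomised dynamic programming principle

**Corollary 5.3.** *Under Assumptions A and B, for every $s\in[0,T]$,*
$$
V^-=\sup_{\nu^1\in\mathcal V_1}\inf_{\nu^2\in\mathcal V_2}\mathbb E^\nu\big[F_{0,s}+v^-(s,\mu_s)\big].
$$

*Proof.* By Proposition 3.3 and Lemma 2.1(iii), the right-hand side is the supremum over partitions $\pi$ of $[s,T]$ of the same expression with $v_\pi$ in place of $v^-(s,\cdot)$. Apply Theorem 4.2 with horizon $s$ and terminal reward $v_\pi$. The expression becomes $\sup_{\pi'}v_{\pi'\cup\pi}(\mu_0)$, over partitions $\pi'$ of $[0,s]$. Its supremum over $\pi$ is $V^-$. ∎

## 6 Joint limits and existence of the value

### 6.1 Public controls

Write $\mathbf n\to\theta$ if $n_1,n_2\to\infty$ and $n_1/(n_1+n_2)\to\theta\in[0,1]$. For $w\in C(A)$ let
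$$
\mathcal J_1w(a)=\int\big(w(e,a_2)-w(a)\big)_+\lambda_1(de),\qquad\mathcal J_2w(a)=-\int\big(w(a_1,e)-w(a)\big)_-\lambda_2(de),
$$
and put $\mathcal J^\theta=\theta\mathcal J_1+(1-\theta)\mathcal J_2$. For $h\in C(A)$ define
$$
\Gamma_0(h)=\max_{a_1}\min_{a_2}h,\qquad\Gamma_1(h)=\min_{a_2}\max_{a_1}h,\qquad\Gamma_\theta(h)=\inf_{w\in C(A)}\max_A\big(h+\mathcal J^\theta w\big)\quad(0<\theta<1).
$$
One may think of $\Gamma_\theta(h)$ as the long-run average payoff when the players are offered random new actions at rates $\theta$ and $1-\theta$, and may refuse them. Directly from the definition,
$$
\Gamma_\theta(h)-\Gamma_\theta(h')\le\max_A(h-h'). \tag{6.1}
$$

**Lemma 6.1.** *We have $\Gamma_0\le\Gamma_\theta\le\Gamma_1$. For $h\in C(A)$, $\eta>0$ and any sequence $\mathbf n\to\theta\in[0,1]$, there are $w_{\mathbf n}\in C(A)$ such that $\|w_{\mathbf n}\|_\infty\to0$ and*
$$
\limsup\big\|h+n_1\mathcal J_1w_{\mathbf n}+n_2\mathcal J_2w_{\mathbf n}-\Gamma_\theta(h)\big\|_\infty\le\eta .
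$$

*Proof.* The map
$$
(v+\mathcal J^\theta v)(a)=\theta\int v(e,a_2)\vee v(a)\,\lambda_1(de)+(1-\theta)\int v(a_1,e)\wedge v(a)\,\lambda_2(de)
$$
is nonexpansive in the supremum norm. It also preserves bounds, and moduli of continuity in each variable. For $\delta>0$, the contraction principle therefore gives a solution of
$$
v_\delta=h+\mathcal J^\theta(v_\delta/\delta),
$$
and the family $(v_\delta)$ is bounded and equicontinuous. Along a sequence $\delta\to0$ it converges uniformly to some $v$ with $\mathcal J^\theta v=0$.

Let $0<\theta<1$. At a maximum point $a^*$ of $v$ we have $\mathcal J_1v=0$, hence also $\mathcal J_2v=0$. By full support, $v(a_1^*,\cdot)\equiv\max v$. In the same way, $v(\cdot,a'_2)\equiv\min v$ for a minimum point $a'$. Evaluating at $(a_1^*,a_2')$ shows that $v$ is a constant $c$.

Put $w_\delta=v_\delta/\delta$. Then $h+\mathcal J^\theta w_\delta\to c$, so $\Gamma_\theta(h)\le c$. For any $w$, we have $\mathcal J^\theta w\ge\mathcal J^\theta w_\delta$ at a maximum point of $w_\delta-w$. Hence $\Gamma_\theta(h)=c$, and we may take $w_{\mathbf n}=w_\delta/(n_1+n_2)$ with $\delta$ small.

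For fixed $a_1$, we have $\mathcal J^\theta w_\delta\ge0$ at a minimum of $w_\delta(a_1,\cdot)$. This gives $c\ge\Gamma_0(h)$, and symmetrically $c\le\Gamma_1(h)$.

Now let $\theta=0$. We have $v_\delta\le h$, with equality at minima of $v_\delta(a_1,\cdot)$, and $v$ is constant in $a_2$. Hence $v=\underline h:=\min_{a_2}h$. So there is $w_2$ with $\|h+\mathcal J_2w_2-\underline h\|_\infty\le\eta/2$. The same argument for player 1 gives $w_1$, depending on $a_1$ only, with $\|\underline h+\mathcal J_1w_1-\Gamma_0(h)\|_\infty\le\eta/2$.

Take $w_{\mathbf n}=w_1/n_1+w_2/n_2$. Then $n_2\mathcal J_2w_{\mathbf n}=\mathcal J_2w_2$, and $n_1\mathcal J_1w_{\mathbf n}\to\mathcal J_1w_1$ because $n_1/n_2\to0$. The case $\theta=1$ is symmetric. ∎

We first state the result for diffusions. It is proved in Appendix B.

**Theorem 6.2.** *Let Assumptions A and B hold in the public regime, with $\sigma=0$. Suppose that $b,\sigma^0,f$ depend only on $(t,X_t,a)$ and that the terminal reward is $G(X_T)$. Let $u^{\mathbf n}(t,x,a)$ be the initial value of (5.1) when $(X,I)$ starts from $(x,a)$ at time $t$. If $\mathbf n\to\theta\in[0,1]$, then $u^{\mathbf n}$ converges locally uniformly to the unique bounded continuous viscosity solution of*
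$$
-\partial_tu-\Gamma_\theta\Big(b(t,x,\cdot)\cdot Du+\tfrac12\sigma^0\sigma^{0\top}(t,x,\cdot):D^2u+f(t,x,\cdot)\Big)=0,\qquad u(T,\cdot)=G. \tag{6.2}
$$
*For $\theta=0$ and $\theta=1$ these are the lower and upper Isaacs equations.*

In the mean-field case the common noise correlates different particles, so the Isaacs condition involves several paths at once.

**Assumption C.** Fix $(t,m)$ and finitely many paths $x_j$, and write $b_j=b(t,x_j,m,\cdot)$, and similarly for $\sigma_j,\sigma^0_j,f_j$. For every such choice, $\Gamma_0(h)=\Gamma_1(h)$ whenever
$$
h=\sum_j\big(q_jf_j+p_j\cdot b_j+\Sigma_j:\sigma_j\sigma_j^\top\big)+\sum_{j,k}\Sigma_{jk}:\sigma^0_j\sigma_k^{0\top},
$$
with a probability vector $q$, vectors $p_j$ and matrices $\Sigma_j,\Sigma_{jk}$.

**Theorem 6.3.** *Let Assumptions A and B hold in the public regime. For each $\theta\in[0,1]$ there is a number $V_\theta$ such that $Y^{\mathbf n}_0\to V_\theta$ along every sequence $\mathbf n\to\theta$. The map $\theta\mapsto V_\theta$ is continuous and nondecreasing, with $V_0=V^-$ and $V_1=V^+$. If Assumption C also holds, then $V^-=V^+$.*

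The proof is in Appendix C. The dependence on $\theta$ does occur. Take $A_i=\{0,1\}$, uniform $\lambda_i$, $f=\mathbf 1_{\{a_1=a_2\}}$ and all other data zero. Then $f+\mathcal J^\theta(2f)=\theta$, so $V_\theta=\theta T$.

### 6.2 Separated noises

**Proposition 6.4.** *Suppose that $W=(W^1,W^2)$, $B=(B^1,B^2)$, $f=f^1+f^2$ and*
$$
dX_t=\sum_{i=1}^2\big(b^i\,dt+\sigma^i\,dW^i_t+\sigma^{0,i}\,dB^i_t\big),
$$
*where $b^i,\sigma^i,\sigma^{0,i},f^i$ depend on $(t,[X]_t,\mu_t,\alpha^i_t)$ only and, together with $g$, satisfy Assumption A. Then $V^-=V^+$ in both regimes.*

*Proof.* By Proposition 3.3 we may use the model generated by $\mathcal F'_0$ and Brownian motions defined on $[0,\infty)$. Let $h=T/K$ and $t_k=kh$. On the same space define a second model, in which $(W^1,B^1)$ is replaced by its increments after time $h$. Its filtration $\tilde{\mathbb F}$ at time $t$ is generated by $\mathcal F_0'$, by $(W^1,B^1)$ up to $t+h$, and by $(W^2,B^2)$ up to $t$. Then $\tilde{\mathcal F}_{t-h}\subset\mathcal F_t\subset\tilde{\mathcal F}_t$.

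The second model also has upper value $V^+$. By the upper version of (2.1), there is a response map $\beta$ with $\tilde J(\beta[\alpha^2],\alpha^2)\ge V^+-h$, whose restriction to $[0,t_k)$ depends only on $\alpha^2|_{[0,t_k)}$. For $\mathbb F$-progressive $\alpha^2$, let $\alpha^1_t=\beta[\alpha^2]_{t-h}$, with a fixed action on $[0,h)$. This is a strategy with delay in the original model.

Write the two states as $X=\xi+X^1+X^2$ and $\tilde X=\xi+\tilde X^1+\tilde X^2$, according to the two players' terms. Both $X^1_t$ and $\tilde X^1_{(t-h)_+}$ are Itô integrals against $(t,W^1,B^1)$ in $\mathbb F$. Both $X^2$ and $\tilde X^2$ are Itô integrals against $(t,W^2,B^2)$ in $\tilde{\mathbb F}$. Fourth moments of increments give
$$
\mathbb E\sup_t|\tilde X^1_t-\tilde X^1_{(t-h)_+}|^2\le C\sqrt h .
$$
Apply the BDG inequality to each pair in its own filtration. With $e(t)=\mathbb E\|[X]_t-[\tilde X]_t\|^2$, Assumption A yields $e(t)\le C\int_0^te(s)\,ds+o(1)$ as $h\to0$, uniformly in $\alpha^2$. Gronwall's lemma, and the same time shift in $f^1$, give $J\ge\tilde J-o(1)$. Hence $V^-\ge V^+$. The reverse inequality follows from Theorem 4.2. ∎

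## Appendix A. Proof of Theorem 4.2

We first show that Poisson marks can implement one move of the recursion, with an error that is uniform in the intensities used at other times.

**Lemma A.1.** *Let $s<t$, $\varepsilon>0$ and $\psi\in\mathrm{Lip}$.*

*(i) If $\psi$ depends only on the path law, player 1 has a bounded intensity on $(s,t]$ such that every $\nu$ using it there satisfies*
$$
\mathbb E^\nu[F_{s,t}+\psi(\mu_t)]\ge\mathbb E^\nu[S_1Q_{s,t}\psi(\gamma_s)]-\varepsilon .
$$

*(ii) Player 2 has a bounded intensity on $(s,t]$ such that every $\nu$ using it there, with $\nu^1=0$ on $(s,t]$, satisfies*
$$
\mathbb E^\nu[F_{s,t}+\psi(\gamma_t)]\le\mathbb E^\nu[S_2P_{s,t}\psi(\gamma_s)]+\varepsilon .
$$

*Proof.* (i) Let $\varphi=Q_{s,t}\psi$, and for $\eta>0$ put
$$
\mathcal E(\gamma)=\{e\in M_1:\varphi(\gamma^e)>S_1\varphi(\gamma)-\eta\}.
$$
These sets are nonempty by (B3), and their graph is open. Hence $\gamma\mapsto\lambda_1(\mathcal E(\gamma))$ is positive and lower semicontinuous. It is at least some $p>0$ on the compact set of configurations with path law in $\mathcal K_\eta$. This uniform lower bound is what the marks in Example 1.1 lack.

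Let $\tau$ be the first jump of $N^1$ after $s$, and use
$$
\nu^1_r(e)=n\,\mathbf 1_{\{r\le\tau\}}\mathbf 1_{\mathcal E(\gamma_{r-})}(e),\qquad s<r\le t.
$$
Put $s'=s+\delta<t$. By Lemma 2.1(iii),
$$
1\ge\mathbb E^\nu\int_s^{\tau\wedge s'}n\lambda_1(\mathcal E(\gamma_{r-}))\,dr\ge np\delta\big(\mathbb P^\nu(\tau>s')-\eta\big).
$$

On $\{\tau\le s'\}$, player 1 holds the new action from $\tau$ to $t$. The function $\varphi$ depends only on the law of $([x]_s,a_1)$, and $S_1\varphi$ only on that of $[x]_s$. On this event, therefore,
$$
\varphi(\gamma_{s'})=\varphi(\gamma_\tau)>S_1\varphi(\gamma_{\tau-})-\eta=S_1\varphi(\gamma_s)-\eta .
$$
On the same event, Lemma 3.2(i) gives
$$
\mathbb E^\nu[F_{s',t}+\psi(\mu_t)\mid\mathcal F^0_{s'}]\ge Q_{s',t}\psi(\gamma_{s'}).
$$
By Lemmas 3.2(iii) and 2.1(ii), the right-hand side differs from $\varphi(\gamma_{s'})$ by at most $C_\psi\sqrt\delta$ in $L^1(\mathbb P^\nu)$. The total error is thus at most $C_\psi(\eta+\sqrt\delta+(np\delta)^{-1})$. Choose $\eta$ and $\delta$, and then $n$.

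(ii) Repeat the argument for player 2 with $\varphi=P_{s,t}\psi$, accepting marks for which $\varphi(\gamma^e)<S_2\varphi(\gamma)+\eta$. Now $\varphi$ depends only on the law of $([x]_s,a)$, and $S_2\varphi$ only on that of $([x]_s,a_1)$. The latter law does not change on $(s,t]$, since player 1 does not jump. Use Lemma 3.1(i) in place of Lemma 3.2(i). ∎

For a partition $\pi=\{t_0,\dots,t_K\}$ of $[0,T]$, write $v_k=v_{\{t_k,\dots,t_K\}}$. Thus $v_K=g$ and $v_k=S_1Q_{t_k,t_{k+1}}v_{k+1}$.

### A.1 Proof of (i)

Choose $\pi$ with $v_0(\mu_0)\ge V^--\varepsilon/2$. On the $k$th interval use the intensity of Lemma A.1(i), with $\psi=v_{k+1}$ and error $\varepsilon/(2K)$. Summing the resulting inequalities gives $J^{\mathcal R}\ge V^--\varepsilon$ for every $\nu^2$.

### A.2 Proof of (ii)

Fix $n$, and take a uniform partition of mesh $h\le1/n$. Given $\eta>0$, Lemma 3.2(ii) provides $N$ such that, for every $k$,
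$$
Q^N_{t_k,t_{k+1}}v_{k+1}\le Q_{t_k,t_{k+1}}v_{k+1}+\eta\le v_k+\eta
$$
on configurations with path law in $\mathcal K_\eta$. Apply Lemma A.1(ii), with error $2^{-N}\eta$, to each factor $S_2P$ in each of these products. This defines one intensity $\nu^2\in\mathcal V_2$. Whenever $\nu^1=0$ on $(t_k,t_{k+1}]$, it satisfies
$$
\mathbb E^\nu\big[F_{t_k,t_{k+1}}+v_{k+1}(\mu_{t_{k+1}})-v_k(\mu_{t_k})\big]\le C\eta. \tag{A.1}
$$

Now let $\nu^1\le n$ be arbitrary. Let $\tilde\nu$ be $\nu$ with its first component set to zero on $(t_k,t_{k+1}]$. By (4.1), the two measures agree on $\mathcal F^0_{t_k}$, and on $\mathcal F^0_{t_{k+1}}$ we have
$$
\mathbb P^\nu=e^{-nh}\mathbb P^{\tilde\nu}+R,\qquad0\le R\le\mathbb P^\nu,\qquad R(\Omega^0)\le nh .
$$
Consider
$$
D_k=F_{t_k,t_{k+1}}+v_{k+1}(\mu_{t_{k+1}})-v_{k+1}(\mu_{t_k}).
$$
The Lipschitz constant of $v_{k+1}$ does not depend on the partition. By Lemma 2.1(ii), the $L^4$ norm of $D_k$ is therefore at most $C\sqrt h$ under both measures. Hölder's inequality gives
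$$
\mathbb E^\nu D_k\le\mathbb E^{\tilde\nu}D_k+C\sqrt h\,(nh)^{3/4}.
$$
The variable in (A.1) differs from $D_k$ by an $\mathcal F^0_{t_k}$-measurable term. Applying (A.1) to $\tilde\nu$ and summing over $k$, we obtain
$$
J^{\mathcal R}(\nu^1,\nu^2)\le v_0(\mu_0)+C\eta/h+Cn^{3/4}h^{1/4}.
$$
Since $v_0(\mu_0)\le V^-$, it remains to choose first $h$ and then $\eta$.

Every $\nu^1\in\mathcal V_1$ is bounded, so (i) and (ii) give the formula for $V^-$. The formula for $V^+$ is symmetric. ∎

## Appendix B. Proof of Theorem 6.2

We prove a version with varying data, which Appendix C needs.

**Proposition B.1.** *In the setting of Theorem 6.2, let $\mathbf n^l\to\theta$. Let the coefficients $(b^l,\sigma^{0,l},f^l)$ converge uniformly to $(b,\sigma^0,f)$, all satisfying Assumption A. Let the terminal rewards $G^l(x,a)$ be continuous and uniformly bounded, and converge locally uniformly to $G(x)$. Then the corresponding functions $u^l$ converge locally uniformly to the unique bounded continuous viscosity solution of (6.2).*

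*Proof.* The $L^2$ stability of SDEs and Lipschitz BSDEs makes each $u^l$ continuous. Together with uniqueness and independence of increments, it gives the usual flow property $Y^l_s=u^l(s,X_s,I_s)$. Lemma 5.1 bounds the $u^l$ uniformly.

Let $\overline u(t,x)$ and $\underline u(t,x)$ be the upper and lower limits of $u^l(t',x',a)$ as $l\to\infty$ and $(t',x')\to(t,x)$, with $a$ arbitrary. Lemma 5.1 also gives
$$
|u^l(t,x,a)-G(x)|\le\sup_\nu\mathbb E^\nu|G^l(X_T,I_T)-G(x)|+C(T-t).
$$
By Lemma 2.1(ii), it follows that $\overline u(T,\cdot)=\underline u(T,\cdot)=G$.

*Viscosity inequalities.* Let $\phi$ be smooth and bounded with bounded derivatives. Suppose $\overline u\le\phi$, with equality at $(t_0,x_0)$, where $t_0<T$. Let $h\in C(A)$ be the argument of $\Gamma_\theta$ in (6.2), evaluated for $\phi$ at $(t_0,x_0)$. Take correctors $w_l$ from Lemma 6.1, with error $\eta$. Along a subsequence, choose starting points with $(t_l,x_l)\to(t_0,x_0)$ and $u^l(t_l,x_l,a_l)\to\phi(t_0,x_0)$.

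Let player 1 use the saddle intensity of Lemma 5.1, and let player 2 use
$$
\nu^2_r(e)=n^l_2\,\mathbf 1_{\{w_l(I^1_{r-},e)<w_l(I_{r-})\}} .
$$
With $s=t_0+\delta$, the saddle property gives
$$
u^l(t_l,x_l,a_l)\le\mathbb E^\nu[F_{t_l,s}+u^l(s,X_s,I_s)].
$$
Under $\mathbb P^\nu$, the drift of $w_l(I)$ is at most $(n^l_1\mathcal J_1w_l+n^l_2\mathcal J_2w_l)(I)$. Itô's formula for $\phi(r,X_r)+w_l(I_r)$, with Lemma 2.1(ii), therefore yields
$$
\limsup_l\mathbb E^\nu[F_{t_l,s}+\phi(s,X_s)]\le\phi(t_0,x_0)+\delta\big(\partial_t\phi(t_0,x_0)+\Gamma_\theta(h)+\eta\big)+o(\delta).
$$
The laws of $X_s$ are tight and $\overline u\le\phi$, so
$$
\limsup_l\mathbb E^\nu[u^l(s,X_s,I_s)-\phi(s,X_s)]\le0 .
$$
Combine the three inequalities, divide by $\delta$, and let $\delta,\eta\to0$. We get $\partial_t\phi(t_0,x_0)+\Gamma_\theta(h)\ge0$, so $\overline u$ is a subsolution. Symmetrically, $\underline u$ is a supersolution.

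*Comparison.* By (6.1) and Assumption A, the Hamiltonian in (6.2) is continuous and degenerate elliptic. It satisfies the structure condition (3.14) of [8], because the linear operators indexed by $a$ do so uniformly in $a$ [8, Example 3.6]. Under these conditions, [8, Theorem 8.2] states that a subsolution lies below a supersolution on a bounded cylinder if it does so on the parabolic boundary.

For large $K$, inequality (6.1) shows that $\overline u-\varepsilon e^{K(T-t)}(1+|x|^2)$ is again a subsolution. It lies below $\underline u$ at time $T$ and for large $|x|$. Letting $\varepsilon\to0$ gives $\overline u\le\underline u$; time $0$ is included by first extending the coefficients to negative times. Hence the two limits agree and the convergence is locally uniform. The same comparison gives uniqueness. ∎

## Appendix C. Proof of Theorem 6.3

We approximate the game, uniformly in both intensities, by finitely many finite-dimensional games. The paths are discretised and the actions are not, so Assumption C is preserved exactly.

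### C.1 Freezing the coefficients

Let $h=T/K$ and $t_k=kh$. Fix finitely many paths $x_j$ and a continuous partition of unity $(\chi_j)$ on $\mathcal C$. We define recursively an Itô process $\tilde X$ starting from $\xi$, its polygonal interpolation $\bar X$ on the grid, and the laws $\bar\mu_k=\mathcal L'([\bar X]_{t_k})$.

At time $t_k$, draw an idiosyncratic label $j_k$ with probabilities $\chi_j([\bar X]_{t_k})$. This uses $\vartheta_k$, which is otherwise unused in the public regime. On $[t_k,t_{k+1})$, evaluate all coefficients at $(t_k,x_{j_k},\bar\mu_k,I_t)$. Define the running reward $\bar F$ in the same way, and use the terminal reward $g(\bar\mu_K)$. Let $\bar Y^{\mathbf n}$ solve (5.1) with these rewards.

We claim that, given $\varepsilon>0$, these choices can be made so that
$$
\sup_{\mathbf n}|Y_0^{\mathbf n}-\bar Y^{\mathbf n}_0|\le\sup_\nu\mathbb E^\nu\big|F_{0,T}+g(\mu_T)-\bar F_{0,T}-g(\bar\mu_K)\big|\le\varepsilon. \tag{C.1}
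$$
The first inequality is Lemma 5.1. For the second, summing fourth moments over the grid gives
$$
\mathbb E^\nu\|[\tilde X]_t-[\bar X]_{t_k}\|^2\le C\sqrt h,\qquad t_k\le t\le t_{k+1}.
$$
For fixed $h$, the paths $[\bar X]_{t_k}$ lie in a finite-dimensional space. Their second moments are bounded independently of $\nu$ and of the $x_j$. Choose the $x_j$ as a fine net of a large ball in that space, with $\chi_j$ vanishing on the ball away from $x_j$. Then
$$
\sup_{k,\nu}\mathbb E^\nu\big[\|x_{j_k}-[\bar X]_{t_k}\|^2\wedge1\big]
$$
is as small as we wish. Assumption A and the BDG and Gronwall inequalities now make $\sup_\nu\mathbb E^\nu\|X-\tilde X\|^2$ arbitrarily small. This proves (C.1).

### C.2 One step is finite-dimensional

Given $\bar\mu_k=m$, write $b_j(a)=b(t_k,x_j,m,a)$, and similarly for the other coefficients. Consider the finite-dimensional process
$$
\Xi_t=\Big(\int_{t_k}^tb_j(I_r)\,dr,\ \int_{t_k}^t\sigma_j\sigma_j^\top(I_r)\,dr,\ \int_{t_k}^t\sigma^0_j(I_r)\,dB_r\Big)_j .
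$$
The process $I$ is public. So, with $\omega^0$ frozen, $\int\sigma_j(I_r)\,dW_r$ is Gaussian and independent of $\mathcal F'_{t_k}$, with covariance given by the second component of $\Xi$. Therefore
$$
\bar\mu_{k+1}=\Theta_k(\bar\mu_k,\Xi_{t_{k+1}}).
$$
Here $\Theta_k(m,z)$, for $z=(z_j^b,z_j^\sigma,z_j^0)_j$, is the following law. Draw a path $x$ from $m$ and a label $j$ with probabilities $\chi_j(x)$. Then continue $[x]_{t_k}$ linearly over the next interval, by a Gaussian increment with mean $z^b_j+z^0_j$ and covariance the positive part of the symmetric matrix $z_j^\sigma$. The map $\Theta_k$ is continuous. The running reward on this interval is $\sum_jm(\chi_j)f_j(I_t)$.

Put $\bar u^{\mathbf n}_K(m,a)=g(m)$. Let $\bar u^{\mathbf n}_k(m,a)$ be the initial value of (5.1) on $[t_k,t_{k+1}]$ for the state $(\Xi,I)$ started at $(0,a)$, with this running reward and terminal reward
$$
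(z,a')\mapsto\bar u^{\mathbf n}_{k+1}(\Theta_k(m,z),a').
$$
These functions are uniformly bounded, and continuous by $L^2$ stability. The flow property gives $\bar Y^{\mathbf n}_{t_k}=\bar u_k^{\mathbf n}(\bar\mu_k,I_{t_k})$.

### C.3 Passing to the limit

We show by backward induction that there are bounded continuous functions $\bar v^\theta_k$ such that
$$
\bar u_k^{\mathbf n^l}(m^l,a^l)\to\bar v_k^\theta(m)\qquad\text{whenever }\mathbf n^l\to\theta,\ m^l\to m,\ a^l\in A. \tag{C.2}
$$
This is clear for $k=K$. Suppose it holds for $k+1$. Along such sequences, the coefficients of $\Xi$ and the running rewards converge uniformly. The terminal rewards converge locally uniformly to $\bar v^\theta_{k+1}(\Theta_k(m,\cdot))$. Proposition B.1 then gives (C.2), where $\bar v_k^\theta(m)$ is the value at $(t_k,0)$ of the solution of the corresponding equation (6.2). Since (C.2) holds along every sequence $m^l\to m$, a diagonal argument shows that $\bar v_k^\theta$ is continuous.

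By (C.1), all limit points of $Y_0^{\mathbf n}$ along sequences $\mathbf n\to\theta$ lie within $\varepsilon$ of $\bar v^\theta_0(\mu_0)$. As $\varepsilon$ is arbitrary, the limit $V_\theta$ exists.

A diagonal argument shows that $\theta\mapsto V_\theta$ is continuous. It is nondecreasing by the monotonicity in Theorem 5.2. Letting $n_2$ grow sufficiently fast relative to $n_1$, that theorem gives $V_0=V^-$, and symmetrically $V_1=V^+$.

Finally, in the equation (6.2) for $\Xi$, the argument of $\Gamma_\theta$ has the form appearing in Assumption C. Under that assumption, the inequalities $\Gamma_0\le\Gamma_\theta\le\Gamma_1$ show that the Hamiltonian does not depend on $\theta$. By uniqueness and backward induction, neither does $\bar v_k^\theta$. Thus $|V_1-V_0|\le2\varepsilon$ for every $\varepsilon$, and $V^-=V^+$. ∎
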